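\documentclass{article}
\usepackage{amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\title{\textbf{Spin Averages Are Quadratically Stronger Than\\ Ground States on the Square Lattice}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An Ising machine can report its answer through a ground state or through the sign of a thermal average. Moore asked whether the second method ever needs fewer spins. This paper shows that it does: one auxiliary spin at positive temperature can replace $\Omega(n/\log n)$ auxiliary spins at zero temperature, where $n$ is the number of inputs. If the average must stay bounded away from zero, the saving is at most quadratic, up to a logarithm. On the square lattice with inputs along one side, we prove that the exponent is exactly two. Every such $N$-spin thermal circuit has a ground-state equivalent with $N^{2+o(1)}$ spins, and for an explicit total function $N^{2-o(1)}$ are necessary, even with arbitrary real couplings. All results are unconditional.
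\end{abstract}

\section{Introduction}

Thermodynamic computing rests on the hope that thermal fluctuations are a resource. Most Ising circuit design nevertheless treats them as a nuisance: the answer is stored in a ground state, and the device is cooled until that state can be read. Moore \cite{moore} proposed reading the sign of a spin average instead, and showed that shallow $\tanh$ networks can be run in this way. He also exhibited a Hamiltonian which is correct when warm and incorrect when cold.

That example concerns one Hamiltonian. A different choice of couplings might always do the same job at zero temperature on the same hardware, and \cite[Section 2.3]{moore} leaves open whether any function can be computed warm with fewer auxiliary spins than it needs cold. The obstacle is that ground states are powerful. They perform an NP-hard optimization with real coefficients of unlimited precision, and a lower bound must defeat every way of using this. We answer the question and measure the size of the advantage.

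\subsection{Main Results}

Call a circuit \emph{cold} if it is read through its ground states and \emph{warm} if it is read through an average. The \emph{margin} of a warm circuit is a lower bound on the magnitude of that average, valid for all inputs.

With no condition on the margin, the advantage is unbounded. An explicit function of $n$ bits has a warm circuit with one auxiliary spin, while every cold circuit needs $\Omega(n/\log n)$ (Theorem~\ref{thm:one}). This answers Moore's question. The margin in the example is tiny, and it has to tend to zero: a warm circuit with $N$ non-input spins and margin $\eta$ can be replaced by a cold one with $O(N^2\eta^{-1}\log(2N/\eta))$ auxiliary spins, whatever the couplings and the number of inputs (Theorem~\ref{thm:dense}).

The main result concerns two-dimensional hardware. \emph{Fix any margin $\eta\in(0,1)$. Among Boolean functions which have a warm square-lattice circuit with margin $\eta$ and at most $N$ spins, the largest number of spins required by a cold square-lattice circuit is}
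\[
N^{2\pm o(1)}.
\]
Here inputs enter along one side of the lattice. The lower bound (Theorem~\ref{thm:lower}) uses a warm circuit with margin $1-o(1)$, so a single observation suffices to read it, and the bound holds against cold circuits on every planar graph. The upper bound (Theorem~\ref{thm:upper}) uses a randomized conversion of free energies into ground-state energies which stays on the lattice and has size $N^{1+o(1)}$.

\subsection{Other Work}

Cold circuits with few auxiliary spins are studied in \cite{martin,geometric}, and Section~\ref{sec:one} uses the polyhedral cells of \cite{geometric}. Encoding logic in lattice ground states is well known \cite{gu,universal}. Hayakawa \cite{hayakawa} proved that deciding the sign of a thermal correlation with a constant gap is Promise-PostBPP-complete. That classifies the problem up to polynomial reductions, but does not compare spin counts.

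The warm circuit of Theorem~\ref{thm:one} squares a number using the curvature of a sigmoid. This idea is due to Maass, Schnitger and Sontag \cite{mss}, and DasGupta and Schnitger \cite{ds} used it for a constant-versus-logarithmic separation of sigmoid and threshold circuits. Our lower bound is nearly linear and holds against ground states, which simulate threshold circuits with one spin per gate.

Approximate counting by optimization goes back to Stockmeyer \cite{stockmeyer}. Random perturbations were used for this purpose in \cite{py,hj}, and hash functions in \cite{wish}. Hazan and Jaakkola \cite{hj} also nest replicated maximizations inside one large optimization problem. Theorem~\ref{thm:dense} combines these ideas with a dimension argument. Theorem~\ref{thm:upper} needs more, since the direct planar layout of even one hash of all $N$ spins has quadratic area, and many independent hashes are required. Our recursive construction borrows Indyk's inclusion--exclusion argument \cite{indyk}, the geometric-mean estimator from stable sketching \cite{li}, and Adleman's derandomization \cite{adleman}.

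Randomness is known to help in VLSI models \cite{ls,ms}. Impagliazzo and Williams \cite{iw} showed that communication protocols with an NP oracle have large monochromatic rectangles. Lemma~\ref{lem:prices} is an analogue for real energies, proved by a balancing argument familiar from optimal assignment \cite{aha}. Wang and Wu \cite{ww}, building on \cite{abk,gavinsky,pss}, constructed a total function with an efficient randomized protocol and no monochromatic rectangle of density above $2^{-n^{\Omega(1)}}$. Our hard function, and the last step of its analysis, follow their plan. The sharp exponent requires three further properties: density $2^{-n^{1-o(1)}}$, hardness for every placement of the inputs, and a planar evaluator of nearly linear size. We obtain these using a convolution as the certificate and an extractor in the style of Trevisan \cite{trevisan}. Linear extractors also appear in Le Gall's related separation \cite{legall}.

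\section{Two Ways to Read an Ising Circuit}

\subsection{Warm and Cold Circuits}

Let $\Sigma=\{\pm1\}$. We pass between spins and $0/1$ bits by an affine change of variables. Logarithms written $\log$ have base two. An \emph{Ising circuit} has clamped inputs $x\in\Sigma^n$, one output spin $y$, auxiliary spins $a$, and a Hamiltonian $H(x,y,a)$ of degree at most two with arbitrary real coefficients. Its \emph{graph} joins any two spins, inputs included, whose coupling is nonzero. We absorb the inverse temperature into $H$ and write
\[
Z_y(x)=\sum_a e^{-H(x,y,a)},\qquad
\langle y\mid x\rangle=\frac{Z_+(x)-Z_-(x)}{Z_+(x)+Z_-(x)}.
\]

\begin{definition}[Warm and Cold Circuits]
Let $f:\Sigma^n\to\Sigma$. A circuit is a \emph{cold circuit for $f$} if, for every $x$, every minimizer of $H(x,\cdot,\cdot)$ has $y=f(x)$. It is a \emph{warm circuit for $f$ with margin $\eta>0$} if $f(x)\langle y\mid x\rangle\ge\eta$ for every $x$.
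\end{definition}

These are the zero-temperature and high-temperature solutions of \cite{moore}. Margin $\eta$ implies
\begin{equation}\label{eq:ratio}
Z_{f(x)}(x)/Z_{-f(x)}(x)\ge(1+\eta)/(1-\eta)\ge e^{2\eta}.
\end{equation}
Writing $\sigma=(y,a)$ and dropping terms which involve only $x$, we have
\begin{equation}\label{eq:fields}
-H(x,\sigma)=\langle z(x),\sigma\rangle+Q(\sigma),
\end{equation}
where the vector of fields $z(x)$ is affine in $x$.

In a \emph{lattice circuit}, the spins are the sites of an $h\times L$ rectangle, only nearest neighbors are coupled, and the inputs lie in the top row. Its size is $hL$.

\subsection{Programming the Lattice}

It is easier to describe lattice constructions in a language which allows gates and crossing wires.

\begin{definition}[Programs]
A \emph{program} consists of input bits, \emph{free} bits, and \emph{gates}, each gate being a Boolean function of at most two earlier bits. One non-input bit is the output. The \emph{energy} $E$ is a real affine function of all the bits. A \emph{drawing with load $K\ge2$} places the bits on the sites of a rectangle, with the inputs in the top row, and joins each gate to its arguments by lattice paths, so that each site meets at most $K$ bits and paths.
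\end{definition}

A coupling between two spins is a field on their XOR. Thus a lattice circuit is a program with constant load. The converse is standard, but we need it to preserve multiplicities.

\begin{lemma}[Compilation]\label{lem:compile}
A program drawn on an $h\times L$ rectangle with load $K$ yields lattice Hamiltonians $E+\Lambda P$ on $K^{O(1)}hL$ sites, where $P$ takes nonnegative integer values. For each input, the zeros of $P$ correspond bijectively to assignments of the free bits, preserving the energy and the output.

Consequently, for large $\Lambda$ the ground states are the minimizers of the program. As $\Lambda\to\infty$, the Boltzmann distribution tends to the distribution proportional to $e^{-E}$ on assignments of the free bits.
\end{lemma}
\begin{proof}
Enlarge each site to a square of side $K^{O(1)}$. There is then room to give each bit its own position and each path its own track, with tracks meeting only at fan-outs, gates and isolated crossings. Replace each crossing by the three-XOR crossover, and each gate by a planar circuit of AND and NOT gates of constant size \cite{mccoll}.

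In $0/1$ variables, let $P$ contain $(a-b)^2$ for each edge of a track, $(a+b-1)^2$ for each NOT gate, and $a$ for each unused site. An AND gate occupies a unit square with corners $a,b,c',c$ in cyclic order and contributes
\[
ab-2ac-2bc'+3c+3(c-c')^2 .
\]
This is zero if $c=c'=ab$ and at least one otherwise. So $P=0$ determines all sites from the inputs and free bits, and does not constrain those bits. The last two claims follow because there are finitely many states.
\end{proof}

\section{One Warm Spin Can Replace Many Cold Spins}\label{sec:one}

\begin{theorem}\label{thm:one}
Let $n=6b+4$ bits encode integers $0\le p,p'<2^b$ and $0\le r,r'<2^{2b+2}$ in binary. Let $f=+1$ exactly when $(p+p')^2>r+r'$. Then $f$ has a warm circuit with one auxiliary spin, and every cold circuit for $f$ has $\Omega(n/\log n)$ auxiliary spins.
\end{theorem}

Cold circuits simulate Boolean circuits with linear overhead. Improving the bound to $\omega(n)$ for an explicit function would therefore prove a superlinear circuit lower bound.

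The idea is that a warm spin produces a curved decision boundary, while a cold circuit divides the space of fields into a limited number of simple polyhedra.

\subsection{Technical Lemmas}

\begin{lemma}[Simple Cells]\label{lem:cells}
Consider a cold circuit for $f$ with $N$ non-input spins. Then $\R^N$ is covered by $(N+1)^{O(N)}$ polyhedra, each defined by at most $2N+2$ linear inequalities, such that $f$ is constant on the inputs $x$ with $z(x)$ in any one of them.
\end{lemma}
\begin{proof}
Perturb the $2^N$ values $Q(\sigma)$ in \eqref{eq:fields} by so little that no input acquires a new ground state. The result need not be quadratic. An affine dependence among states which tie at some $z$ forces the same relation among their $Q$-values. After a generic perturbation, therefore, tied states are always affinely independent.

Let $C_\sigma$ be the polyhedron of those $z$ for which $\sigma$ maximizes $\langle z,\sigma\rangle+Q(\sigma)$. It has full dimension. It contains no line, since comparison with single spin flips bounds each $\sigma_iz_i$ from below. At a vertex exactly $N+1$ maximizers tie. They span a simplex of volume at least $2^N/N!$ in $[-1,1]^N$. The simplices of distinct vertices have disjoint interiors, being subdifferentials of one convex function at distinct points. So there are at most $N!$ vertices in all. Each belongs to $N+1$ cells and lies on $N$ facets of each. The number of flags of faces $F_0\subset\dots\subset F_N=C_\sigma$, over all $\sigma$, is thus at most $N!\,(N+1)!$.

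For each bounded face $F$ choose a point $c_F\in F$, and for each unbounded face choose a nonzero recession direction $c_F$. Let $z\in F$ with $\dim F\ge1$. In the first case $z$ lies on a segment from $c_F$ to a facet of $F$. In the second case, since $F$ contains no line, $z-tc_F$ lies in a facet for some $t\ge0$. By induction, $C_\sigma$ is the union over its flags of the sets generated by $c_{F_0},\dots,c_{F_N}$, where we take convex combinations of the points and add nonnegative multiples of the directions.

Each such set is a slice of a cone in $\R^{N+1}$ with $N+1$ generators. By Carath\'eodory's theorem, this cone is a union of at most $2^{N+1}$ cones with linearly independent generators. Each of these is defined by at most $2N+2$ inequalities.
\end{proof}

The next lemma is a simple case of the incidence bounds in \cite{basit}.

\begin{lemma}[Few Inequalities Give Few Edges]\label{lem:edges}
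Suppose a bipartite graph on at most $2^\ell$ vertices has no $4$-cycle, and its edges are exactly the pairs $(u,v)$ satisfying $k$ inequalities $\varphi_i(u)\ge\psi_i(v)$. Then it has at most $2^\ell(\ell+1)^k$ edges.
\end{lemma}
\begin{proof}
For each $i$, replace the values of $\varphi_i$ and $\psi_i$ by their joint ranks, written with $\ell$ bits. Sort the pairs satisfying inequality $i$ into $\ell+1$ classes according to the first bit at which the ranks differ, if any. Each class is a vertex-disjoint union of complete bipartite graphs, and this property is preserved by intersection. The graph is therefore a union of $(\ell+1)^k$ such graphs. Having no $4$-cycle, each is a forest of stars.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}

\begin{proof}
Take $H=-uy-va-ay$, with $u$ and $v$ affine in $x$. Summing over $a$ gives
\[
\langle y\mid x\rangle=\tanh(u+g(v)),\qquad g(v)=\tfrac12\ln\frac{\cosh(v+1)}{\cosh(v-1)}.
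\]
The function $g$ is smooth, bounded and nonconstant, so $c:=g''(v_0)/2>0$ for some $v_0$. Set
\[
v=v_0+\epsilon(p+p'),\qquad u=-g(v_0)-g'(v_0)\epsilon(p+p')-c\epsilon^2(r+r'+\tfrac12).
\]
Then $u+g(v)=c\epsilon^2\big((p+p')^2-r-r'-\tfrac12\big)+O(\epsilon^32^{3b})$. This has sign $f(x)$ when $\epsilon$ is a small multiple of $2^{-3b}$.

For the lower bound, join $(p,r)$ to $(p',r')$, where $r'\ge1$, when $(p+p')^2=r+r'$. This bipartite graph has at most $2^{3b+3}$ vertices. Taking $p,p'\ge2^{b-1}$ shows that it has at least $2^{4b-2}$ edges. It has no $4$-cycle: two distinct left vertices with a common neighbor have different values of $p$, and subtracting their equations determines $p'$, and hence $r'$.

A pair is an edge exactly when $f(p,r,p',r')=-1$ and $f(p,r,p',r'-1)=+1$. Given a cold circuit with $N$ non-input spins, choose two polyhedra from Lemma~\ref{lem:cells} on which $f$ takes these two values. The pairs whose two inputs map into these two polyhedra form a subgraph, and such subgraphs cover all edges. Since $z$ is affine, each is defined by at most $4N+4$ inequalities of the form in Lemma~\ref{lem:edges}. Hence
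\[
2^{4b-2}\le(N+1)^{O(N)}\,2^{3b+3}(3b+4)^{4N+4},
\]
which gives $N=\Omega(b/\log b)$.
\end{proof}

\section{Warm Circuits with a Margin Can Be Made Cold}

\begin{theorem}\label{thm:dense}
If $f$ has a warm circuit with $N$ non-input spins and margin $\eta$, then it has a cold circuit with $O(N^2\eta^{-1}\log(2N/\eta))$ auxiliary spins.
\end{theorem}

We give each state a pseudorandom energy reward. A large set of states is likely to contain one with a large reward, so the ground state becomes sensitive to entropy.

\begin{proof}
\emph{One randomized unit.} Take $t=\lceil4/\eta\rceil$ copies of the circuit sharing their inputs and output. Regard a joint state as an integer $\omega$ with $B\le tN$ bits, and let $W(\omega)$ be the product of the $t$ Boltzmann weights. Call $\omega$ good if its output is $f(x)$, and bad otherwise. If the good states have total weight $T$, then by \eqref{eq:ratio} the bad ones have total weight at most $e^{-8}T$.

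Choose a seed $(\alpha,\alpha')$ uniformly from $\{0,\dots,2^{2B}-1\}^2$ and write $\alpha\omega+\alpha'=\sum_{j<3B}2^jc_j$ in binary. As $\omega$ varies, the strings $c_{2B-1}\cdots c_B$ are uniform and pairwise independent \cite{dietz}. Let $\rho(\omega)=2^j$, where $j$ is the number of leading zeros in this string. Then $\P[\rho\ge\lambda]\le1/\lambda$ for all $\lambda>0$, and $\P[\rho\ge\lambda]\ge1/(2\lambda)$ for $1\le\lambda\le2^B$. With new bits $c_j$ and $v_j$, the Hamiltonian
\[
-\ln W(\omega)+\Lambda\Big(\alpha\omega+\alpha'-\sum_{j<3B}2^jc_j\Big)^2+(\ln2)\sum_{j=1}^Bv_j\Big(2\sum_{i=1}^jc_{2B-i}-1\Big)
\]
is quadratic and has $5B$ non-input spins. For large $\Lambda$ its ground states maximize $W\rho$. Say that the seed \emph{fails at $x$} if some maximizer is bad.

Put $\theta=T/64$. Some bad state has $W\rho\ge\theta$ with probability at most $64e^{-8}$. If a good state has $W\ge\theta$, it certainly has $W\rho\ge\theta$. Otherwise, the states with $W<\theta2^{-B}$ weigh at most $\theta$ in total, so the number of good states with $W\rho\ge\theta$ has mean at least $(T-\theta)/(2\theta)>31$. Its variance is at most its mean, so it vanishes with probability at most $1/31$. For each $x$, the failure probability is therefore below $1/8$.

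\emph{Choosing seeds for all inputs.} We bound the VC dimension of the sets $\{\text{seeds failing at }x\}$. For sufficiently large $\kappa$, the quantity
\[
2^{B+1}\sum_{\omega\text{ bad}}(W\rho)^\kappa-\sum_{\omega\text{ good}}(W\rho)^\kappa
\]
is positive whenever the seed fails at $x$, and negative otherwise. Fix the seed and the value of $f(x)$. By \eqref{eq:fields}, after multiplication by a positive monomial this is a polynomial of degree at most $2tN$ in the $N$ variables $e^{\kappa z_i(x)}$.

Warren's theorem \cite{warren} says that $G\ge N$ polynomials of degree at most $\Delta$ in $N$ variables have at most $(4e\Delta G/N)^N$ strict sign patterns. Thus $G$ seeds show at most $2(8etG)^N$ failure patterns, and the VC dimension is at most $V=O(N\log(tN))$. The Vapnik--Chervonenkis theorem \cite{vc} now gives a list of $O(V)$ seeds on which the frequency of every failure set is within $1/4$ of its probability. At each input, at most $3/8$ of these seeds fail.

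Take one unit for each seed in the list, and couple a new output spin equally and ferromagnetically to their outputs. If this coupling is weak enough, every ground state restricts to a ground state of each unit, and the new output takes the majority value $f(x)$. The number of auxiliary spins is $O(BV)$.
\end{proof}

\section{On the Lattice the Advantage Is at Least Quadratic}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There are explicit functions $f_n:\Sigma^n\to\Sigma$ with the following properties.
\begin{enumerate}
\item $f_n$ has a warm lattice circuit with $n^{1+o(1)}$ spins and margin $1-o(1)$.
\item The graph of every cold circuit for $f_n$ has treewidth $n^{1-o(1)}$. In particular, every planar cold circuit for $f_n$ has at least $n^{2-o(1)}$ spins.
\end{enumerate}
\end{theorem}

A warm circuit can estimate the correlation of two distant strings through a narrow channel, by letting an index fluctuate. We will see that a cold circuit cannot. Estimation is unreliable when the correlation is close to the decision threshold. As in \cite{ww}, we therefore accept only inputs which also contain a certificate of the exact correlations, at an address given by their signs. To keep the input short, all addresses share one array.

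\subsection{The Function}

For a large integer $d$, put
\[
q=2^d,\qquad D=q^d,\qquad T=300d^2,\qquad Q=20dTq,\qquad m=Q^d,
\]
and let $p$ be the least prime above $D^2$, so that $p\le2D^2$. A \emph{seed} $z$ consists of elements $\lambda_t\in\F_p$ and maps $g_{t,a}:\{0,\dots,q-1\}\to[Q]$, for $1\le t\le T$ and $1\le a\le d$. For an array $A\in\{0,1\}^{[Q]^d}$ and an index $j=\sum_aj_aq^{a-1}<D$ written in base $q$, define
\[
L_z(A)_j=\sum_{t=1}^T\lambda_t\,A[g_{t,1}(j_1),\dots,g_{t,d}(j_d)]\in\F_p .
\]
We identify $L_z(A)\in\F_p^D$ with the polynomial $\sum_jL_z(A)_jX^j$. Write seeds in binary as strings $(z_\ell)_{0\le\ell<c}\in\Sigma^c$, padded so that $c=2^{O(d)}$ is a power of two. Let $k=D/(2c)$.

The input consists of $A$ and, for each $0\le\ell<c$, two strings $u_\ell,v_\ell\in\Sigma^{\Z_k}$ and a shift $s_\ell\in\Z_k=\{0,\dots,k-1\}$. View $u_\ell$ and $v_\ell$ also as polynomials of degree below $k$, and put
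\[
\kappa_\ell=\sum_{i\in\Z_k}u_{\ell,i}\,v_{\ell,s_\ell-i}\in\Z,\qquad
\Pi(X)=\sum_{\ell<c}X^{2k\ell}u_\ell(X)v_\ell(X)\in\F_p[X].
\]
Then $\deg\Pi<D$, and the coefficients of $\Pi$ at $2k\ell+s_\ell$ and $2k\ell+s_\ell+k$ add up to $\kappa_\ell$ modulo $p$. Define $f=+1$ exactly when there is a seed $z$ such that
\begin{equation}\label{eq:f}
z_\ell\kappa_\ell\ge k/8\ \text{ for every }\ell,\qquad\text{and}\qquad L_z(A)=\Pi.
\end{equation}
At most one seed satisfies the first condition.

The input length is $2^{d^2+O(d\log d)}$. For general $n$, take the largest $d$ which fits and add dummy inputs. Then $k=n^{1-o(1)}$ and $2^{O(d)}=n^{o(1)}$.

\subsection{Technical Lemmas}

The first lemma is what allows us to handle real couplings. Two halves of a system are offered opposite prices for each state of their interface. At the right prices, each half prefers the same state on a large share of its inputs.

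\begin{lemma}[Prices]\label{lem:prices}
Let $X_1,X_2$ be nonempty finite sets, and let $\varphi_s:X_1\to\R$ and $\psi_s:X_2\to\R$ for $s\in[R]$. There are an index $s^*$ and subsets $X_i'\subseteq X_i$ of density at least $1/R$ such that $s^*$ minimizes $\varphi_s(u)+\psi_s(v)$ for all $(u,v)\in X_1'\times X_2'$.
\end{lemma}
\begin{proof}
For $\pi\in\R^R$ and uniform $u,v$, let
\[
\Phi(\pi)=\E_u\min_s(\varphi_s(u)+\pi_s)+\E_v\min_s(\psi_s(v)-\pi_s).
\]
This concave function is unchanged when a constant is added to all prices, and it is at most $C+\min_s\pi_s-\max_s\pi_s$ for some $C$. Hence it attains its maximum at some $\pi$. There the first term has a supergradient $\mu$ such that $-\mu$ is a supergradient of the second.

Thus $\mu$ is an average over $u$ of probability vectors supported on the minimizers of $\varphi_s(u)+\pi_s$. It is also an average over $v$ of probability vectors supported on the minimizers of $\psi_s(v)-\pi_s$. Choose $s^*$ with $\mu_{s^*}\ge1/R$, and let $X_1'$ and $X_2'$ be the sets on which $s^*$ is the respective minimizer. Both have density at least $\mu_{s^*}$. Adding the two minimality conditions cancels the prices.
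\end{proof}

\begin{lemma}[Large Sets Contain Most Certificates]\label{lem:extract}
Let $d$ be large, and let $\mathcal A$ be a set of at least $2^{m/5}$ arrays. For at least $9/10$ of the seeds, $L_z(\mathcal A)$ contains more than half of $\F_p^D$.
\end{lemma}
\begin{proof}
Let $A\in\mathcal A$ and $z$ be uniform and independent. Fix $j$, and reveal all values $g_{t,a}(i)$ with $i\ne j_a$. Let $C$ be the set of positions whose $a$th coordinate, for some $a$, equals a revealed value $g_{t,a}(i)$. Then $|C|\le dTqm/Q=m/20$. Every coefficient other than the $j$th reads only positions in $C$. The $T$ positions read by the $j$th coefficient, and the $\lambda_t$, are still uniform and independent.

Next reveal $A|_C$. Except with probability $2^{m/20+m/10-m/5}=2^{-m/20}$, at least $2^{m/10}$ arrays remain possible. A Hamming ball of radius $m/100$ has at most $2^{0.081m}$ points. So two independent remaining arrays differ in more than $m/100$ positions, except with probability $2^{-m/60}$. If they differ at one of the $T$ positions, their $j$th coefficients agree with probability exactly $1/p$. The collision probability is therefore at most $1/p+\epsilon$, where $\epsilon=0.99^T+2^{-m/60}$.

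By Cauchy--Schwarz, the conditional law of $L_z(A)_j$ given $z$ and $A|_C$ has expected total variation distance at most $\frac12\sqrt{p\epsilon}+2^{-m/20}$ from uniform. By convexity, the same holds given $z$ and the earlier coefficients. Summing over $j$, the law of $L_z(A)$ given $z$ has expected distance from uniform at most
\[
D\big(\tfrac12\sqrt{p\epsilon}+2^{-m/20}\big)<1/20 .
\]
Here we used $D^2p\le2^{4d^2+1}$ and $0.99^T\le2^{-4.3d^2}$. A law supported on at most half of the space has distance at least $1/2$, so Markov's inequality finishes the proof.
\end{proof}

We also use three standard facts.
\begin{itemize}
\item Two subsets of $\Sigma^r$ of density at least $1/R$ contain points at Hamming distance at most $\sqrt{2r\ln R}$; see \cite[Lemma 5.2]{ww}.
\item If a graph has treewidth $w$ and $U$ is a set of vertices, one can delete at most $(w+1)/\gamma$ vertices so that each component contains at most $\gamma|U|$ vertices of $U$. To do so, repeatedly delete a lowest bag whose subtree contains more than $\gamma|U|$ vertices of $U$ not yet set aside, and set that subtree aside.
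\item A planar graph on $M$ vertices has treewidth $O(\sqrt M)$ \cite{lt}.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}[Proof of part 1]
We give a program with energy zero on a $1\times n$ rectangle, with one input per site. Its free bits are then uniformly random. In a \emph{pass}, a register of $2^{O(d)}$ bits is relayed along the row, and each site updates it using its own input bit and a circuit of size $2^{O(d)}$. The following steps take a constant number of passes.
\begin{enumerate}
\item Collect the shifts. For each $\ell$, fetch $O(d^2)$ random terms of the sum $\kappa_\ell$, and let $z_\ell$ be the sign of their total. Reject if $z$ does not encode a seed.
\item For each $\ell$, fetch the $2T$ entries of $A$ which determine the coefficients of $L_z(A)$ at $2k\ell+s_\ell$ and $2k\ell+s_\ell+k$. Let $\kappa_\ell'\in(-p/2,p/2)$ represent the sum of these coefficients. Reject unless $z_\ell\kappa'_\ell\ge k/8$ for every $\ell$.
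\item Choose $r\in\{0,\dots,D^2-1\}$ at random, and accept exactly when $L_z(A)(r)=\Pi(r)$.
\end{enumerate}
In the last step, each $u_\ell(r)$ and $v_\ell(r)$ is a sum over sites. So is $L_z(A)(r)$, in which the entry $A[i_1,\dots,i_d]$ has coefficient
\[
\sum_{t=1}^T\lambda_t\prod_{a=1}^d\ \sum_{j:\,g_{t,a}(j)=i_a}r^{\,jq^{a-1}} .
\]
This can be computed from $z$ and $r$ with $2^{O(d)}$ gates.

If $f=+1$, Hoeffding's inequality shows that step 1 finds the seed in \eqref{eq:f} with probability at least $1-1/D$, and then all tests pass. If $f=-1$, any seed which passes step 2 has $L_z(A)\ne\Pi$, since otherwise $\kappa'_\ell=\kappa_\ell$ and \eqref{eq:f} would hold. Step 3 then accepts with probability at most $1/D$. Lemma~\ref{lem:compile} gives a lattice circuit with $n2^{O(d)}$ spins and margin $1-3/D$.
\end{proof}

\begin{proof}[Proof of part 2]
Consider a cold circuit of treewidth $w$, and put $\gamma=1/(100c)$. Delete a set $S$ of $O(c^2(w+1))$ spins, including the output, so that each component contains at most a $\gamma$ fraction of each of the $2c+1$ strings $u_\ell$, $v_\ell$ and $A$. We show that $|S|>k/(100c)$, which gives $w+1=\Omega(k/c^3)=n^{1-o(1)}$. Suppose instead that $|S|\le k/(100c)$.

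\emph{Splitting the inputs.} For each $\ell$, averaging gives a shift $s_\ell$ for which at most $\gamma k$ of the $k$ pairs $(u_{\ell,i},v_{\ell,s_\ell-i})$ lie within one component. Fix these shifts. At most $|S|$ pairs meet $S$, so for each $\ell$ at least $0.9k$ pairs join distinct components.

Color the components red or blue independently and uniformly. For each $\ell$, the number of bichromatic pairs has mean at least $0.45k$. Its variance is at most $\gamma k^2$, because the indicators of two pairs are independent unless they join the same two components. Similarly, the number of entries of $A$ of either color has mean at least $0.45m$ and variance at most $\gamma m^2$. Since $25\gamma(c+2)<1$, Chebyshev's inequality gives a coloring with at least $k/4$ bichromatic pairs for every $\ell$ and at least $m/4$ entries of $A$ of each color.

Keep exactly $k/4$ bichromatic pairs for each $\ell$, and fix the other $3k/4$ pairs so that their products sum to zero. Fix the dummy inputs, and set the entries of $A$ in $S$ to zero. The remaining red inputs are a string $\alpha\in\Sigma^{ck/4}$ and an array $A_1$ supported on the red positions. The blue inputs are likewise $\alpha'$ and $A_2$. We have
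\[
\kappa_\ell=\langle\alpha_\ell,\alpha'_\ell\rangle,\qquad L_z(A)=L_z(A_1)+L_z(A_2).
\]

\emph{A rectangle on which $f$ is constant.} The non-input spins of $S$ have at most $R=2^{|S|}$ states. Given one of them, the minimum energy is a function of the red inputs plus a function of the blue inputs. Since $S$ contains the output, Lemma~\ref{lem:prices} gives sets $X_1'$ and $X_2'$ of red and blue inputs, each of density at least $1/R$, with $f$ constant on $X_1'\times X_2'$.

\emph{The rectangle contains both values.} The \emph{fiber} of $\alpha$ is the set of $A_1$ with $(\alpha,A_1)\in X_1'$. Let $G_1$ be the set of $\alpha$ whose fiber has density at least $1/(2R)$, and define $G_2$ in the same way. Both sets have density at least $1/(2R)$. Each of their fibers contains at least $2^{m/4}/(2R)\ge2^{m/5}$ arrays.

Say that $z$ \emph{suits} a string if $L_z$ maps its fiber onto more than half of $\F_p^D$. By Lemma~\ref{lem:extract} and Markov's inequality, for each $i$ at least $4/5$ of the seeds suit at least half of $G_i$. Fix a seed which does so for both. The suited strings form sets $G_1'$ and $G_2'$ of density at least $1/(4R)$.

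Multiply block $\ell$ of every string in $G_2'$ by $z_\ell$. For large $d$ we have $\ln(4R)\le k/(128c)$, so the resulting set is within Hamming distance
\[
\sqrt{2(ck/4)\ln(4R)}\le k/16
\]
of $G_1'$. Hence there are $\alpha\in G_1'$ and $\alpha'\in G_2'$ with $z_\ell\kappa_\ell\ge k/4-2(k/16)=k/8$ for every $\ell$.

These two strings determine $\Pi$, and for them $f=+1$ exactly when $L_z(A_1)+L_z(A_2)=\Pi$. The images of their two fibers each fill more than half of the group $\F_p^D$, so their sumset is the whole group. Thus $f$ takes both values on $X_1'\times X_2'$, a contradiction.
\end{proof}

\section{On the Lattice the Advantage Is at Most Quadratic}

\begin{theorem}\label{thm:upper}
Fix $\eta>0$. If $f:\Sigma^n\to\Sigma$ has a warm lattice circuit with $N$ spins and margin $\eta$, then it has a cold lattice circuit with at most
\[
nN\,2^{O(\sqrt{\log N})}\le N^{2+o(1)}
\]
spins.
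\end{theorem}

We dissect the lattice recursively and hash only the spins on the dividing lines. There are few enough of these that each hash fits inside its own region. Two difficulties arise. There may be about $N$ regions, so we cannot lose a constant factor in each one. Also, the randomized maximum which estimates a sum has a tail of order $1/\lambda$, so a maximization at the next scale would seek out its rare large errors. We deal with both by taking the geometric mean of three maxima, which after rescaling is almost unbiased and has bounded relative variance.

\subsection{Technical Lemmas}

We use the fact that multiplication in a fixed field $\F_{2^b}$, and logarithms to $b$ bits of precision, have Boolean circuits of size $b\log^{O(1)}b$ \cite{brent,gg,pf}. Let $\Gamma$ denote the number $\Gamma(2/3)>1$.

\begin{lemma}[Sums from Maxima]\label{lem:max}
Let $B\ge1$ and $0<\epsilon<1/4$. There is a positive function $\rho(\xi,\omega)$ of a binary seed $\xi$ and a string $\omega\in\{0,1\}^B$ with the following properties. Its logarithm is affine in the outputs of a circuit with $B\log^{O(1)}(B/\epsilon)$ gates and inputs. For any nonnegative weights $W(\omega)$, not all zero, and a uniform seed, the ratio
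\[
M=\frac{\max_\omega W(\omega)\rho(\xi,\omega)}{\sum_\omega W(\omega)}
\]
satisfies, for all $\lambda>0$,
\begin{equation}\label{eq:law}
\P[M>\lambda]\le1/\lambda,\qquad \P[M\le\lambda]=e^{-1/\lambda}+O(\epsilon).
\end{equation}
Consequently $\E M^{1/3}=\Gamma+O(\epsilon^{2/3})$ and $\E M^{2/3}\le3$.
\end{lemma}
\begin{proof}
Normalize so that $\sum W=1$. Let the seed be a polynomial of degree below $r$ over $\F_{2^{B'}}$, where $r=O(\log(1/\epsilon))$ and $B'=O(B+\log(1/\epsilon))$ are sufficiently large. Its value at $\omega$ gives the first $B'$ binary digits of a number $U_\omega\in(0,1)$. For the analysis, fill in the remaining digits independently at random. The $U_\omega$ are then uniform and $r$-wise independent.

Put $F_\omega=-1/\ln U_\omega$. The events $W(\omega)F_\omega>\lambda$ have probabilities $1-e^{-W(\omega)/\lambda}$, whose sum is at most $1/\lambda$. Under full independence, none would occur with probability exactly $e^{-1/\lambda}$. The inclusion--exclusion sums of order at most $r$ are the same under $r$-wise independence. The Bonferroni inequalities therefore give
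\[
\big|\P[\max WF\le\lambda]-e^{-1/\lambda}\big|\le\lambda^{-r}/r!.
\]
This is at most $\epsilon$ when $1/\lambda\le\ln(1/\epsilon)$. For smaller $\lambda$, both terms on the left are at most $2\epsilon$ by monotonicity.

Let $\delta$ be a power of two between $\epsilon2^{-B-1}$ and $\epsilon2^{-B}$. If $U_\omega\notin[\delta,1-\delta)$, put $\rho=1$. On that interval, $\ln F$ has derivative at most $2/\delta$ as a function of $U$. From the first $B'$ digits we can thus compute a binary number $\ln\rho\in[\ln F_\omega-\epsilon,\ln F_\omega]$, within the stated circuit size.

For $\lambda\ge1$, the inequality $W\rho>\lambda$ implies $WF>\lambda$. This proves the tail bound, which is trivial for $\lambda<1$. With probability at least $1-2\epsilon$, all the $U_\omega$ lie in the interval, and then $e^{-\epsilon}\max WF\le M\le\max WF$. This proves \eqref{eq:law}.

Finally, $\E M^{1/3}=\int_0^\infty\P[M>s^3]\,ds$. This differs from $\int_0^\infty(1-e^{-s^{-3}})\,ds=\Gamma$ by at most $\int_0^\infty\min(O(\epsilon),s^{-3})\,ds=O(\epsilon^{2/3})$. Likewise, $\E M^{2/3}\le1+\int_1^\infty s^{-3/2}\,ds=3$.
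\end{proof}

\begin{lemma}[Free Energy as a Local Minimization]\label{lem:local}
For every lattice circuit on a sufficiently large number $N$ of sites, there is a random program on the same rectangle, with the same input positions, a free output bit $y$, and load $2^{O(\sqrt{\log N})}$, which has the following property. Let $E_y(x)$ be its minimum energy given $x$ and $y$. For each $x$ and $y$,
\[
\P\big[\,|E_y(x)+\ln Z_y(x)|\le\ln200\,\big]\ge15/16 .
\]
\end{lemma}
\begin{proof}
\emph{Dissection.} Number the rows and columns from $1$. Let $q=2^{\lceil\sqrt{\log N}\rceil}$, and let $d=O(\sqrt{\log N})$ be least with $q^d>N$. For $1\le j\le d$, the \emph{blocks of level $j$} are the rectangles left after deleting the rows and columns whose index is divisible by $q^j$. Blocks of different levels are regarded as distinct. They form a tree with at most $N^2$ nodes, whose root is the whole lattice, and each has at most $q^2$ children. A block $v$ \emph{owns} those of its auxiliary spins which lie in none of its children.

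The owners of two adjacent spins are equal, or one is an ancestor of the other. Assign each term of $H$ to the lowest block owning one of its spins, or to the root if there is none. Let $H_v$ be the sum of the terms assigned to $v$. Write $\sigma$ for a state of the spins owned by $v$. Write $\tau$ for $x$, $y$ and a state of the spins owned by the proper ancestors of $v$. The recursion
\begin{equation}\label{eq:Z}
Z_v(\tau)=\sum_\sigma e^{-H_v(\tau,\sigma)}\prod_{c\text{ child of }v}Z_c(\tau\sigma)
\end{equation}
gives $Z_y(x)$ at the root.

\emph{The estimator.} Put $\epsilon=N^{-6}$ and $g=\lceil4\log N\rceil$. For a block $v$, let $\omega=(\sigma,(r_c)_c)$ consist of $\sigma$ and a \emph{label} $r_c\in\{0,1\}^g$ for each child. Let $\rho_v$ be the function from Lemma~\ref{lem:max} for these strings, with seeds padded to length at least $g$. Given the label $r$ of $v$ itself, define three seeds by
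\[
(\xi_1(r),\xi_2(r),\xi_3(r))=\alpha_vr+\alpha'_v,
\]
in a binary field whose elements have the length of three seeds. The elements $\alpha_v$ and $\alpha'_v$ are uniform and independent, over all blocks, and they are the only randomness in the program. For distinct labels, the triples are uniform and pairwise independent. Define recursively
\begin{align}
W_v(\tau,\omega)&=e^{-H_v(\tau,\sigma)}\prod_c2^{-g}\widehat Z_c(\tau\sigma,r_c),\label{eq:W}\\
\widehat Z_v(\tau,r)&=\Gamma^{-3}\prod_{i=1}^3\Big(\max_\omega W_v(\tau,\omega)\,\rho_v(\xi_i(r),\omega)\Big)^{1/3}.\label{eq:hat}
\end{align}

\emph{Accuracy.} Let $\overline Z_v(\tau)$ be the average of $\widehat Z_v(\tau,r)$ over $r$, and put
\begin{equation}\label{eq:Y}
Y_v(\tau)=\sum_\omega W_v(\tau,\omega)=\sum_\sigma e^{-H_v(\tau,\sigma)}\prod_c\overline Z_c(\tau\sigma).
\end{equation}
Fix $\tau$, and let $\E'$ denote expectation conditional on the randomness of the proper descendants of $v$. This conditioning fixes $W_v$. Lemma~\ref{lem:max} gives
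\[
\E'\widehat Z_v(\tau,r)=(1+O(N^{-4}))Y_v(\tau),\qquad \E'\widehat Z_v(\tau,r)^2\le27\,Y_v(\tau)^2 .
\]
By pairwise independence, $\overline Z_v(\tau)$ has conditional variance at most $27N^{-4}Y_v(\tau)^2$. So, for some $\theta=O(N^{-4})$,
\[
\E'\overline Z_v\ge(1-\theta)Y_v,\qquad \E'\overline Z_v^{\,2}\le(1+\theta)^2Y_v^2.
\]
For fixed $\tau$ and $\sigma$, the factors $\overline Z_c$ in \eqref{eq:Y} are independent. Compare \eqref{eq:Y} with \eqref{eq:Z}, using linearity for the mean and the triangle inequality for the $L^2$ norm. If $b_v$ is the number of blocks in the subtree of $v$, induction gives
\[
\E\overline Z_v\ge(1-\theta)^{b_v}Z_v,\qquad\|\overline Z_v\|_2\le(1+\theta)^{b_v}Z_v,
\]
and the same bounds for $Y_v$. No independence between different $\sigma$ is needed. At the root it follows that $\E(Y/Z-1)^2=O(N^{-2})$. Thus $Y$ is within a factor $2$ of $Z_y(x)$ with probability $1-o(1)$.

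Give the root the label $0$. By \eqref{eq:law}, each of its three maxima is within a factor $100$ of $Y$, except with probability $1/100+e^{-100}+o(1)$. Therefore $\Gamma^3\widehat Z_{\rm root}$ is within a factor $200$ of $Z_y(x)$ with probability at least $15/16$.

\emph{The program.} Take logarithms in \eqref{eq:W} and \eqref{eq:hat}. Give each of the three maxima its own copy of $\omega$ and its own copies of all variables below $v$. All copies of a block use the same $\alpha_v$ and $\alpha_v'$. The maxima now have positive coefficients and run over distinct variables, so they merge into a single maximum. Hence $-\ln(\Gamma^3\widehat Z_{\rm root})$ is the minimum, over all these copies, of a constant plus a linear combination of copies of $H_v$ and $\ln\rho_v$. This is the energy of a program whose free bits are $y$ and the copies of the strings $\omega$. Each block has at most $3^d$ copies.

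\emph{The drawing.} Put all copies of a spin at its original site. The copies of the terms of $H$ then contribute load $O(3^d)$.

Consider one copy of a block of level $j$ with $a$ rows and $b$ columns, where by symmetry $a\le b$. Its own spins lie on at most $q$ vertical and $q$ horizontal lines. Horizontal lines occur only if $a\ge q^{j-1}$, and then $b\le qa$. So the block owns at most $2q^2a$ spins. The circuit computing its seed and $\ln\rho_v$ therefore has $aq^2\log^{O(1)}N$ gates, and we may assume it has bounded fan-out.

Spread these gates, and the labels of the children, evenly over the diagonal sites $(i,i)$, $1\le i\le a$, of the block. Join diagonal sites by paths with one turn. A path through a site then has an end on the diagonal in that site's row or column, so these paths have load $q^2\log^{O(1)}N$. A spin on a vertical line reaches the diagonal along its row. A spin in column $i$ of a horizontal line first moves to the row congruent to $i$ modulo $a$, and then follows that row. This adds load $O(q^2)$. The $O(q^2g)$ wires carrying labels to the children may be routed arbitrarily inside the block.

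Each site lies in at most $d$ blocks. The total load is $3^d\,d\,q^2\log^{O(1)}N=2^{O(\sqrt{\log N})}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Take $t$ copies of the warm circuit sharing their inputs and output. They form a program of load $O(t)$ with restricted partition functions $Z_y(x)^t$. Choose $t=O(1/\eta)$, and apply \eqref{eq:ratio} and Lemma~\ref{lem:compile}. At the cost of a constant factor in $N$, we may assume that $N$ is large and that
\[
Z_{f(x)}(x)>200^2\,Z_{-f(x)}(x)\qquad\text{for all }x.
\]
For each $x$, with probability at least $7/8$, every minimizer of the program in Lemma~\ref{lem:local} then has $y=f(x)$.

Draw $G=4n+1$ independent such programs. By Hoeffding's inequality, a majority fail at a given input with probability at most $e^{-9G/32}<2^{-n}$. So there is a choice of the $G$ programs for which a majority succeed at every input.

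Stack them in a $Gh\times L$ rectangle, add their energies, and relay each input down its column. Compute the majority of their outputs by passing a counter of $O(\log G)$ bits down the stack. The programs share no free bits, so a minimizer of the sum minimizes each of them, and the majority equals $f(x)$. The load is still $2^{O(\sqrt{\log N})}$. Lemma~\ref{lem:compile} gives the required cold circuit.
\end{proof}

\section{Practical Concerns: Coupling Strengths and Input Placement}

The warm circuit of Theorem~\ref{thm:lower} does not need precise or widely varying couplings. Its Hamiltonian can be taken to be the penalty $P$, which has bounded integer coefficients in $0/1$ variables. A configuration is determined by the free bits, the list of violated gadgets (wire edges, gates, crossovers and unused sites), and the spins in those gadgets. At inverse temperature $\beta$, the total weight of all configurations is thus at most $(1+O(e^{-\beta}))^{O(N)}$ times that of the valid ones, and $\beta=O(\log n)$ suffices. The circuit draws its randomness from many states of equal energy. Its advantage is entropic: an average counts these states, whereas a cold circuit must be right on every one.

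If we allow planar graphs of degree $O(\log n)$, the separation holds at any fixed positive temperature with all coefficients in $[-1,1]$. Indeed, summing out the middle spin of a two-edge path with couplings $J$ and $1$ gives the effective interaction $\operatorname{arctanh}(\tanh\beta J\tanh\beta)$. So $O(\log n)$ parallel paths reproduce each bond exactly, and pendant spins do the same for the fields.

The lower bound permits inputs anywhere, but Theorem~\ref{thm:upper} uses their position along one side. If the inputs are scattered through an $h\times L$ lattice with $h\le L$, stretching it horizontally by a factor $h$ gives each input its own column to the top. This raises the size to $O(N^{3/2})$. For scattered inputs, the worst-case exponent therefore lies between $2$ and $5/2$.

Finally, as in \cite{moore}, all statements concern equilibrium. We do not bound the time needed to reach a Boltzmann distribution or a ground state. The cold circuits we construct use unrestricted real couplings, and their seeds are chosen by a probabilistic argument.

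\section{Conclusions}

Reading spin averages is a strictly stronger use of Ising hardware than reading ground states. With no condition on the margin, the saving in auxiliary spins is unbounded. With a fixed margin it is at most about quadratic, and on the square lattice with inputs along one side the exponent is exactly two.

It remains open whether a polynomial saving at fixed margin occurs with all-to-all couplings, where there are no narrow cuts to exploit. It would also be useful to find the exponent for scattered inputs, and to know whether the quadratic advantage can be achieved by a circuit which equilibrates quickly.

\begin{thebibliography}{99}\small
\bibitem{abk} S. Aaronson, S. Ben-David, R. Kothari. Separations in query complexity using cheat sheets. STOC 2016.
\bibitem{adleman} L. Adleman. Two theorems on random polynomial time. FOCS 1978.
\bibitem{aha} F. Aurenhammer, F. Hoffmann, B. Aronov. Minkowski-type theorems and least-squares clustering. \emph{Algorithmica} 20, 1998.
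\bibitem{basit} A. Basit, A. Chernikov, S. Starchenko, T. Tao, C.-M. Tran. Zarankiewicz's problem for semilinear hypergraphs. \emph{Forum Math. Sigma} 9, 2021.
\bibitem{brent} R. Brent. Fast multiple-precision evaluation of elementary functions. \emph{J. ACM} 23, 1976.
\bibitem{ds} B. DasGupta, G. Schnitger. Analog versus discrete neural networks. \emph{Neural Computation} 8, 1996.
\bibitem{universal} G. De las Cuevas, T. Cubitt. Simple universal models capture all classical spin physics. arXiv:1406.5955.
\bibitem{dietz} M. Dietzfelbinger. Universal hashing and $k$-wise independent random variables via integer arithmetic without primes. STACS 1996.
\bibitem{wish} S. Ermon, C. Gomes, A. Sabharwal, B. Selman. Taming the curse of dimensionality: discrete integration by hashing and optimization. arXiv:1302.6677.
\bibitem{gg} J. von zur Gathen, J. Gerhard. \emph{Modern Computer Algebra}. Cambridge University Press, 2013.
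\bibitem{gavinsky} D. Gavinsky. Preprint, arXiv:2608.18784.
\bibitem{gu} M. Gu, \'A. Perales. Encoding universal computation in the ground states of Ising lattices. arXiv:1204.1084.
\bibitem{hayakawa} R. Hayakawa. Postselection in thermal correlations: the sign of spin influence in the Ising model at fixed temperature. arXiv:2612.31234.
\bibitem{hj} T. Hazan, T. Jaakkola. On the partition function and random maximum a-posteriori perturbations. arXiv:1206.6410.
\bibitem{iw} R. Impagliazzo, R. Williams. Communication complexity with synchronized clocks. CCC 2010.
\bibitem{indyk} P. Indyk. A small approximately min-wise independent family of hash functions. \emph{J. Algorithms} 38, 2001.
\bibitem{legall} F. Le Gall. Improved separations between quantum and classical communication complexity of total functions. arXiv:2609.16726.
\bibitem{li} P. Li. Estimators and tail bounds for dimension reduction in $\ell_\alpha$ ($0<\alpha\le2$) using stable random projections. SODA 2008.
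\bibitem{ls} R. Lipton, R. Sedgewick. Lower bounds for VLSI. STOC 1981.
\bibitem{lt} R. Lipton, R. Tarjan. A separator theorem for planar graphs. \emph{SIAM J. Appl. Math.} 36, 1979.
\bibitem{mss} W. Maass, G. Schnitger, E. Sontag. On the computational power of sigmoid versus Boolean threshold circuits. FOCS 1991.
\bibitem{martin} I. Martin, A. Moore, J. Daly, J. Meyer, T. Ranadive. Design of general purpose minimal-auxiliary Ising machines. arXiv:2310.16246.
\bibitem{mccoll} W. McColl. Planar crossovers. \emph{IEEE Trans. Computers} 30, 1981.
\bibitem{ms} K. Mehlhorn, E. Schmidt. Las Vegas is better than determinism in VLSI and distributed computing. STOC 1982.
\bibitem{moore} A. G. Moore. Correspondence between Ising machines and neural networks. arXiv:2511.00746.
\bibitem{geometric} A. Moore, Z. Richey, I. Martin. Geometric theory of Ising machines. arXiv:2507.12626.
\bibitem{pss} P. Papakonstantinou, D. Scheder, H. Song. Overlays and limited memory communication. CCC 2014.
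\bibitem{py} G. Papandreou, A. Yuille. Perturb-and-MAP random fields. ICCV 2011.
\bibitem{pf} N. Pippenger, M. Fischer. Relations among complexity measures. \emph{J. ACM} 26, 1979.
\bibitem{stockmeyer} L. Stockmeyer. The complexity of approximate counting. STOC 1983.
\bibitem{trevisan} L. Trevisan. Extractors and pseudorandom generators. \emph{J. ACM} 48, 2001.
\bibitem{vc} V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.} 16, 1971.
\bibitem{ww} H. Wang, P. Wu. Efficient randomized communication without large monochromatic rectangles. arXiv:2609.20763.
\bibitem{warren} H. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133, 1968.
\end{thebibliography}

\end{document}
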